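# Batch Meta Optimization and its Minimax Regret in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A meta algorithm plays a convex combination of the iterates of $k$ base optimization algorithms for $T$ rounds, and is compared with the best fixed combination. Das and Banerjee bound its regret by $O(\sqrt{T\log k})$, or by $O(k\log T)$ under exp-concavity. They treat the batch problem, where the objective never changes, as a special case. We determine how far these batch bounds can be improved. The objective is an unknown Lipschitz convex function on the unit ball of $\mathbb R^d$, with $d$ fixed, and each round reveals its value and a subgradient at the point played. We find the minimax regret for all $k$ and $T$ up to a factor $O(\log kT)$. For $d\ge5$ and $k\le T^{1/d}$ it is $\Theta(T^{1/2-2/d}\sqrt{k\log T})$. For $d=3$ it is $\min(k,T)^{1/4}$ up to the logarithm. The exponent of $T$ reaches $1/2$ only when $d\ge5$ and $k\ge T^{4/(d-1)}$. For exp-concave objectives, the $k\log T$ bound can be improved when $d\le4$, and is optimal when $d\ge5$ and $k\le T^{1/(2d)}$.

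## 1. INTRODUCTION

When several optimization methods are run on one problem, a mixture of their iterates can be better than any one of them. Finding the best mixture afresh in each iteration takes many evaluations of the objective. Das and Banerjee [8] proposed to learn the mixing weights online instead, using one gradient per iteration. Their Online Gradient Update (OGU) has regret $O(\sqrt{T\log k})$ against the best fixed weights. Their Online Newton Update (ONU) has regret $O(k\log T)$ for exp-concave objectives.

Both analyses allow a new objective in every round, and the batch guarantees follow by making the objectives equal. For changing objectives, $\sqrt{T\log k}$ is the optimal rate for prediction with $k$ experts [6]. With a single objective, however, each query says something about all later rounds. We ask how much regret is unavoidable when only the iterates change. Later work on competing with convex hulls, such as [11, 15], again treats changing losses. Gradual variation bounds [7] do not settle the question, since moving iterates make the loss of a fixed weight vector vary arbitrarily. We know of no earlier analysis of this batch minimax regret.

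As in [8], the base iterates may be arbitrary feasible points. We fix the dimension $d$ and allow the Meta Algorithm (MA) one call per round to a first-order oracle, at the point it plays. For $d\ge4$, we show that the minimax regret is

$$\min\Big\{k^{\frac12}T^{\frac12-\frac2d},\ \ k^{\frac{d-1}{2d+2}}T^{\frac{d-3}{2d+2}},\ \ T^{\frac{d-2}{d+1}},\ \ T^{\frac12}\Big\}$$

up to a factor $O(\log kT)$. Up to the same factor, it is $\min(k,T)^{1/4}$ for $d=3$ and constant for $d\le2$. The bounds match up to constants for small pools ($d\ge5$, $k\le T^{1/d}$) and for large pools ($d\ge3$, $k\ge T^2$). These are statements about oracle information. Their constants depend on $d$, and we make no claim about running time.

Our algorithm combines continuous exponential weights [10], optimistic predictions [7, 17], Kelley's cuts [12], and truncated linear models [2]. Its analysis needs a packing bound that controls errors in value and in slope together. That bound builds on Dudley's approximation argument [9], and is a sequential relative of the volume-sensitive count of Macbeath regions by Arya et al. [1]. Our lower bound hides one sign in each of many cells of a convex function, as in Bronshtein's entropy bound [5], and combines these signs through a shattered tree [3, 18]. Placing the cells along kinks of a suitable size produces the different regimes.

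Section 2 gives the model and the upper bounds, and Section 3 gives the lower bounds. Section 4 compares them with each other and with [8]. Section 5 concludes.

## 2. BATCH META OPTIMIZATION

Let $P$ be the Euclidean unit ball of $\mathbb R^d$, let $\Delta_k$ be the probability simplex, and let $k,T\ge2$. An instance consists of a convex function $\phi$ on $P$, an oracle that returns $\phi(x)$ and a subgradient of norm at most 1, and matrices $X_t=[x_{t,1}\cdots x_{t,k}]$ with columns in $P$.

In round $t$ the MA receives $X_t$, chooses $w_t\in\Delta_k$, and plays $x_t=X_tw_t$. It then receives $\phi(x_t)$ and a subgradient $g_t$ at $x_t$. Its regret is

$$\sum_{t=1}^T\phi(X_tw_t)-\min_{w\in\Delta_k}\sum_{t=1}^T\phi(X_tw).$$

Let $R_d(T,k)$ be the infimum, over randomized MAs, of the worst expected regret over instances fixed in advance. It is nondecreasing in $T$, because we can append rounds in which all iterates coincide. Our upper bounds are deterministic, so they also cover iterates chosen adaptively.

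The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $d$. We write $L=\log(kT)$ and

$$U_1=k^{\frac12}T^{\frac12-\frac2d},\qquad U_2=k^{\frac{d-1}{2d+2}}T^{\frac{d-3}{2d+2}},\qquad U_3=T^{\frac{d-2}{d+1}}.$$

### 2.1 Cutting Plane Updates

Each query gives a cut $\ell_t(x)=\phi(x_t)+\langle g_t,x-x_t\rangle$, which lies below $\phi$ on $P$. Let $H(w)=\sum_hw_h\log w_h$, and let $\pi$ be the probability measure on $\Delta_k$ with density proportional to $e^{-kH}$. For $\eta>0$ and $F:\Delta_k\to\mathbb R$, define

$$\Phi(F)=-\frac1\eta\log\int e^{-\eta F}\,d\pi .$$

---
**Algorithm 1** Cutting Plane Update for Meta Optimization

1. Play any $w_1$, record $\ell_1$, and set $F_1=0$.
2. For $t=2,\dots,T$:
3. &emsp;Receive $X_t$. Choose $\hat\ell_t\in\mathrm{conv}\{\ell_1,\dots,\ell_{t-1}\}$ to maximize $\Phi(F_{t-1}+\hat\ell_t\circ X_t)$.
4. &emsp;Let $d\mu_t\propto\exp(-\eta(F_{t-1}+\hat\ell_t\circ X_t))\,d\pi$, and play its mean $w_t$.
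5. &emsp;Record $\ell_t$ and set $F_t=F_{t-1}+\max\{\hat\ell_t,\ell_t\}\circ X_t$.
---

The derivative of the objective in Step 3 in the direction $\ell_r-\hat\ell_t$ is $\ell_r(x_t)-\hat\ell_t(x_t)$. Optimality therefore gives

$$\hat\ell_t(x_t)\ge\ell_r(x_t)\qquad\text{for all } r<t. \tag{1}$$

Let $\hat g_t$ be the slope of $\hat\ell_t$. Define the *gap* and the *slope error* by

$$\gamma_t=\phi(x_t)-\hat\ell_t(x_t)\in[0,4],\qquad s_t=\|g_t-\hat g_t\|\in[0,2].$$

For $w\sim\mu_t$, the variable $Y_t=\langle g_t-\hat g_t,X_tw-x_t\rangle$ has mean zero. Put

$$\delta_t=\gamma_t+\frac1\eta\log\mathbb E\,e^{-\eta(\gamma_t+Y_t)_+}.$$

**Lemma 1** *The regret of Algorithm 1 is at most $4+kL/\eta+\sum_{t=2}^T\delta_t$.*

PROOF. Let $\tilde F_t=F_{t-1}+\hat\ell_t\circ X_t$. By Jensen's inequality,

$$\Phi(\tilde F_t)-\Phi(F_{t-1})=\frac1\eta\log\mathbb E_{\mu_t}e^{\eta\hat\ell_t(X_tw)}\ge\hat\ell_t(x_t).$$

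Since $F_t-\tilde F_t=(\gamma_t+Y_t)_+$, we also have $\Phi(F_t)-\Phi(\tilde F_t)=\gamma_t-\delta_t$. Adding and telescoping gives

$$\sum_{t\ge2}\phi(x_t)\le\Phi(F_T)+\sum_{t\ge2}\delta_t.$$

Fix $w^*\in\Delta_k$. On the set $(1-\frac1T)w^*+\frac1T\Delta_k$ we have

$$F_T(w)\le\sum_{t\ge2}\phi(X_tw)\le\sum_{t\ge2}\phi(X_tw^*)+2.$$

The density of $\pi$ relative to the uniform distribution is at least $k^{-k}$, so this set has measure at least $e^{-kL}$. Hence $\Phi(F_T)\le\sum_{t\ge2}\phi(X_tw^*)+2+kL/\eta$. The first round adds at most 2. □

We use three standard facts about log-concave densities.

- Their marginals are log-concave [16].
- A density on $\mathbb R$ of the form $e^{-y^2/(2v)}$ times a log-concave function has variance at most $v$ [4].
- A centered log-concave variable $Y$ with variance $\nu^2>0$ satisfies $\Pr(Y\ge0)\ge1/e$ and has density at most $1/\nu$ [14].

**Lemma 2** *For every $t\ge2$, $\ \delta_t\le\min\{\gamma_t,\ 451\eta\gamma_t^2,\ \eta s_t^2/(2k)\}$.*

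PROOF. We drop the index $t$. The first bound is immediate. If $Y=0$ almost surely, then $\delta=0$. Otherwise $Y$ has a log-concave density, because $F_{t-1}$ and $H$ are convex. Let $\nu^2$ be its variance.

For the second bound, let $Z$ be any variable with $0\le Z\le(\gamma+Y)_+$ and $\mathbb EZ\ge\gamma$. The inequalities $e^{-z}\le1-z+z^2/2$ for $z\ge0$ and $\log x\le x-1$ give $\delta\le\eta\,\mathbb EZ^2/2$. If $\nu\le30\gamma$, take $Z=(\gamma+Y)_+$, for which $\mathbb EZ^2\le901\gamma^2$. If $\nu>30\gamma$, then $\Pr(Y\ge3\gamma)\ge1/e-1/10>1/4$. We may then take $Z=4\gamma\,\mathbf 1\{Y\ge3\gamma\}$, for which $\mathbb EZ^2\le16\gamma^2$.

For the third bound, let $u=X^T(g-\hat g)$, so that $\|u\|_\infty\le s$. In the interior of $\Delta_k$,

$$v^T\nabla^2H(w)\,v=\sum_h\frac{v_h^2}{w_h}\ge\|v\|_1^2\ge\frac{\langle u,v\rangle^2}{s^2}.$$

Thus $kH-kY^2/(2s^2)$ is convex in $w$, and the density of $Y$ is $e^{-ky^2/(2s^2)}$ times a log-concave function. The same holds for every exponential tilt of $Y$. The second derivative of $\lambda\mapsto\log\mathbb Ee^{\lambda Y}$ is therefore at most $s^2/k$, and

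$$\delta\le\frac1\eta\log\mathbb Ee^{-\eta Y}\le\frac{\eta s^2}{2k}.\qquad\square$$

### 2.2 Counting the Large Gaps

We now use the fact that all cuts come from one function. The next lemma bounds both the number of rounds with a given gap and their total slope error.

**Lemma 3** *For $0<\epsilon\le2$, let $I(\epsilon)=\{t\ge2:\epsilon<\gamma_t\le2\epsilon\}$. Then*

$$|I(\epsilon)|\lesssim\epsilon^{-d/2},\qquad\sum_{t\in I(\epsilon)}s_t\lesssim\epsilon^{-(d-1)/2}.$$

PROOF. On $\mathbb R^d$ define $\psi(x)=\max_{t\le T}\ell_t(x)+\|x\|^2/2$, and let $\psi^*$ be its convex conjugate, which is finite. The vector $z_t=x_t+g_t$ is a subgradient of $\psi$ at $x_t$. Define

$$D_t(z)=\psi(x_t)+\psi^*(z)-\langle x_t,z\rangle\ge0 .$$

Each difference $D_r-D_t$ is affine, and

$$D_t(z_r)=\phi(x_t)-\ell_r(x_t)+\tfrac12\|x_t-x_r\|^2 .$$

By (1), for $t\in I(\epsilon)$ we get

$$D_t(z_t)=0,\qquad D_t(z_r)>\epsilon\quad\text{for } r<t. \tag{2}$$

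For $t\in I(\epsilon)$, consider the centrally symmetric convex body

$$S_t=x_t+[g_t,\hat g_t]+\sqrt\epsilon\,P\ \subset\ 4P.$$

We claim that $D_t\le3\epsilon$ on $S_t$. Write $z=x_t+g+q$, where $g=(1-\lambda)g_t+\lambda\hat g_t$, $\lambda\in[0,1]$ and $\|q\|\le\sqrt\epsilon$. Since $\max_r\ell_r\ge(1-\lambda)\ell_t+\lambda\hat\ell_t$, every $v\in\mathbb R^d$ satisfies

$$\psi(x_t+v)\ge\psi(x_t)-\lambda\gamma_t+\langle x_t+g,v\rangle+\tfrac12\|v\|^2.$$

It follows that $D_t(z)\le\lambda\gamma_t+\|q\|^2/2\le3\epsilon$.

Let $S_t'$ be $S_t$ shrunk by a factor of two about its center. Fix a point $z$, and let $J=\{t\in I(\epsilon):z\in S'_t\}$. For $t\in J$, symmetry shows that $y=(4z-z_t)/3$ lies in $S_t$. For $r,t\in J$, the affine function $\Lambda=D_r-D_t$ then satisfies $\Lambda(z)\le3\epsilon$ and $\Lambda(y)\ge-3\epsilon$. Hence

$$0\le D_r(z_t)=\Lambda(z_t)=4\Lambda(z)-3\Lambda(y)\le21\epsilon .$$

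Now consider the vectors $(D_r(z_t))_{r\in J}$, one for each $t\in J$. By the definition of $D_r$, they lie in a subspace of dimension at most $d+2$. They have sup norm at most $21\epsilon$, and by (2) they are more than $\epsilon$ apart in that norm. Comparing volumes in the subspace gives $|J|\le43^{d+2}$.

The sets $S_t'\subset4P$ thus have bounded overlap, so $\sum_{t\in I(\epsilon)}\mathrm{vol}(S_t')\lesssim1$. Both claims follow from $\mathrm{vol}(S'_t)\asymp\epsilon^{d/2}+s_t\,\epsilon^{(d-1)/2}$. □

**Theorem 1** *Each of the following regret bounds holds for Algorithm 1, up to a constant depending on $d$, with a suitable $\eta=\eta(d,k,T)$:*

- *(a) $U_1\sqrt L$ for $d\ge5$, and $U_1L$ for $d=4$;*
- *(b) $U_2\sqrt L$ for $d\ge4$, and $U_2L$ for $d=3$;*
- *(c) $U_3L^{1/(d+1)}$ for $d\ge3$;*
- *(d) $\sqrt{TL}$ for all $d$;*
- *(e) $T^{1-2/d}$ for $d\ge3$, $\ \log T$ for $d=2$, and $1$ for $d=1$.*

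PROOF. Fix a threshold $\theta>0$. Every round with $\gamma_t>\theta$ belongs to some $I(\epsilon)$ with $\epsilon\in\{2,1,\frac12,\dots\}$ and $\epsilon>\theta/2$. All sums over $\epsilon$ below have this range. We combine Lemmas 1–3, and use that a bound $\sum_t\delta_t\lesssim\eta B$ gives regret $\lesssim1+\sqrt{kLB}$ for $\eta=\sqrt{kL/B}$.

(a) Take $\theta=T^{-2/d}$. Then

$$\sum_t\delta_t\lesssim\eta\Big(T\theta^2+\sum_\epsilon\epsilon^{2-d/2}\Big).$$

The bracket is $\lesssim T^{1-4/d}$ for $d\ge5$, and $\lesssim L$ for $d=4$.

(b) The geometric mean of the last two bounds in Lemma 2 gives $\delta_t\lesssim\eta\gamma_ts_t/\sqrt k$. Using this when $\gamma_t>\theta$,

$$\sum_t\delta_t\lesssim\eta\Big(T\theta^2+k^{-1/2}\sum_\epsilon\epsilon^{(3-d)/2}\Big).$$

Take $\theta=(T\sqrt k)^{-2/(d+1)}$, so that $kT\theta^2=U_2^2$. The bracket is $\lesssim T\theta^2$ for $d\ge4$, and $\lesssim LT\theta^2$ for $d=3$.

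(c) The first and third bounds in Lemma 2 give $\delta_t\le s_t\sqrt{\eta\gamma_t/k}$. Take $\theta=(L/T^3)^{1/(d+1)}$ and $\eta=kL/(T\theta)$. Then $kL/\eta=T\theta$, and

$$\sum_t\delta_t\lesssim T\theta+\sqrt{\frac L{T\theta}}\sum_\epsilon\epsilon^{1-d/2}\lesssim T\theta=U_3L^{1/(d+1)}.$$

(d) Use $\delta_t\le2\eta/k$.

(e) Take $\eta=kL$ and $\theta=T^{-2/d}$, and use $\sum_t\delta_t\le\sum_t\gamma_t\lesssim T\theta+\sum_\epsilon\epsilon^{1-d/2}$. □

## 3. LOWER BOUNDS

In our hard instances, each round's iterates lie on a line through a new cell of the objective. Along this line the cell has a slope of unknown sign, and it contains an interval of half-width $a$. The comparator must correlate with the signs while staying inside all of these intervals. We first measure how well it can do so.

### 3.1 Trees from a Pool of Iterates

An *$a$-tree of depth $m$* is a family of vectors $\tau_i=\tau_i(\xi_1,\dots,\xi_{i-1})\in[-1,1]^k$, $1\le i\le m$, with the following property. For every $\xi\in\{\pm1\}^m$, some $w\in\Delta_k$ satisfies

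$$a/3\le\xi_i\langle\tau_i,w\rangle\le a\qquad\text{for all } i.$$

We need one result on random polytopes [13]. There are absolute constants $c,C>0$ such that, whenever $Cm\le N\le2^m$, some $N$ vectors in $\{\pm1\}^m$ have a symmetric convex hull that contains every $v$ with $\|v\|_\infty\le c$ and $\|v\|\le c\sqrt{\log(N/m)}$.

**Lemma 4** *(i) If $n$ is a power of two, $2n\le k$ and $2a\sqrt n\le1$, there is an $a$-tree of depth*

$$n\Big(1+\Big\lfloor\log_3\frac1{2a\sqrt n}\Big\rfloor\Big).$$

*(ii) There is an absolute constant $c_0\in(0,1]$ such that an $a$-tree of depth $m$ exists whenever $k\ge m^2$ and $a\le c_0\min\{1,\sqrt{(\log k)/m}\}$.*

PROOF. (i) Let $W$ be a Hadamard matrix of order $n$. Let $V=[W,-W]$, with columns repeated to make $k$ in total. If $\|v\|_\infty\le1/\sqrt n$, then

$$\|W^{-1}v\|_1\le\sqrt n\,\|W^{-1}v\|=\|v\|\le1.$$

So $V\Delta_k$ contains the cube $[-1/\sqrt n,1/\sqrt n]^n$.

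Treat the rows $V_j$ in turn. For each row, maintain an interval $[b-r,b+r]$ for the value $\langle V_j,w\rangle$, starting from $b=0$ and $r=1/\sqrt n$. While $r\ge2a$, present

$$\tau=(a/r)(V_j-b\mathbf 1)\in[-1,1]^k.$$

On receiving the sign $\xi$, keep the outer third of the interval on the side of $\xi$. Any value in that third gives $\xi\langle\tau,w\rangle\in[a/3,a]$. The final intervals form a box inside the cube, so a suitable $w$ exists. Counting the steps gives the stated depth.

(ii) If $m$ is below a sufficiently large absolute constant, use (i) with $n=1$ and $c_0$ small. Otherwise apply the result of [13] with $N=\min\{\lfloor k/2\rfloor,2^m\}$. Since $k\ge m^2$, the quantity $\log(N/m)$ is at least an absolute constant times $\min\{\log k,m\}$. We obtain a sign matrix $V$ with $k$ columns and $V\Delta_k\supseteq[-a,a]^m$. Its rows form the tree. □

### 3.2 A Family of Hard Objectives

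Let $d\ge2$ and $0<a\le T^{-1/d}$. Set

$$\epsilon=\min\big\{a,\ (a/T)^{2/(d+1)}\big\},\qquad s=\epsilon/a. \tag{3}$$

Then $a\le s\le1$. We work on $\mathbb R^d$ and rescale afterwards. Write $x=(u,y)\in\mathbb R\times\mathbb R^{d-1}$, and define

$$\mathcal U=\{15si:0\le i<\lceil1/s\rceil\},\qquad \mathcal Y=\{1+6\sqrt\epsilon\,i:0\le i<\lceil\epsilon^{-1/2}\rceil\}^{d-1},$$

$$\phi_0(u,y)=s\sum_{u'\in\mathcal U}|u-u'|+\|y\|^2 .$$

The grid $\mathcal U\times\mathcal Y$ has at least $a\epsilon^{-(d+1)/2}\ge T$ points. Choose distinct points $p_j=(u_j,y_j)$, $1\le j\le T$, from it. Let

$$\beta_j=s\sum_{u'\in\mathcal U\setminus\{u_j\}}\mathrm{sign}(u_j-u')\in[-1,1],$$

$$A_j(x)=\phi_0(p_j)+\beta_j(u-u_j)+2\langle y_j,y-y_j\rangle,\qquad E_j(x)=s|u-u_j|+\|y-y_j\|^2 .$$

Then $\phi_0\ge A_j+E_j$, with equality when $|u-u_j|\le15s$. For $\sigma\in\{\pm1\}^T$, define

$$B_j(x)=A_j(x)+3\epsilon+\tfrac12\sigma_js(u-u_j),\qquad\phi_\sigma=\max\{\phi_0,B_1,\dots,B_T\}.$$

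**Cells:** Let $C_j=\{x:E_j(x)<6\epsilon\}$. Outside $C_j$ we have $B_j-A_j\le3\epsilon+E_j/2\le E_j$, so $B_j\le\phi_0$ there.

A point of $C_i$ satisfies $|u-u_i|<6s$ and $\|y-y_i\|<3\sqrt\epsilon$. For $j\ne i$, it therefore satisfies $|u-u_j|>9s$ or $\|y-y_j\|>3\sqrt\epsilon$. Since $s^2\ge\epsilon$,

$$E_j>9\epsilon\quad\text{on } C_i,\qquad i\ne j. \tag{4}$$

In particular the cells are disjoint. Outside all cells, let the oracle answer for $\phi_0$. Inside $C_j$, let it answer for $\max\{\phi_0,B_j\}$. These are valid answers for $\phi_\sigma$, and an answer can depend on $\sigma_j$ only if the query lies in $C_j$.

**Lines:** Let $v_j=(1,-\beta_j/(2y_{j,1}),0,\dots,0)$, whose second entry has absolute value at most $1/2$. The function $A_j$ is constant along $v_j$. Put $b_j=\phi_0(p_j)+3\epsilon$. For $x=p_j+\tau v_j$, the *excess* $e=\phi_\sigma(x)-b_j$ satisfies

$$e\ge\tfrac12\sigma_js\tau,\quad\text{with equality if } |\tau|\le a, \tag{5}$$

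$$e\ge-3\epsilon,\quad\text{and}\quad e\ge6\epsilon\ \text{ if } x\in C_i \text{ for some } i\ne j. \tag{6}$$

The inequality in (5) is $\phi_\sigma\ge B_j$. If $|\tau|\le a$, then $x\in C_j$ and

$$\phi_0-A_j=E_j\le sa+a^2\le2\epsilon<B_j-A_j,$$

which gives equality. The bounds in (6) follow from $\phi_\sigma\ge A_j+E_j$ and (4).

The weights $\rho_t$ in the next lemma will be needed only for exp-concave objectives.

**Lemma 5** *Suppose there is an $a$-tree of depth $m\le T$, and fix $\rho_1,\dots,\rho_T\in[1,2]$. Let $\sigma$ be uniformly random. There are iterates $X_1,\dots,X_T$ and weights $w^*\in\Delta_k$, determined by $\sigma$, with the following property. For every MA, the excesses $e_t=\phi_\sigma(x_t)-b_t$ and $e_t^*=\phi_\sigma(X_tw^*)-b_t$ satisfy*

$$\mathbb E\sum_t\rho_te_t\ge0,\qquad\mathbb E\sum_t\rho_te^*_t\le-\frac{\epsilon\sqrt{mT}}{12},\qquad|e_t^*|\le\frac\epsilon2 .$$

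PROOF. Divide the rounds into $m$ consecutive blocks, each of length at least $T/(2m)$. Let $Z_i$ be the sum of $\rho_t\sigma_t$ over block $i$, and let $\xi_i=-\mathrm{sign}(Z_i)$, with ties broken in a fixed way. In round $t$ of block $i$, use the iterates

$$x_{t,h}=p_t+\tau_i(h)\,v_t,\qquad\tau_i=\tau_i(\xi_1,\dots,\xi_{i-1}).$$

Thus $X_t$ depends only on $\sigma_1,\dots,\sigma_{t-1}$.

Let $w^*$ be the weights that the tree provides for $\xi$. By (5), $e_t^*=\frac12\sigma_ts\langle\tau_i,w^*\rangle$. So $|e_t^*|\le\epsilon/2$, and block $i$ contributes at most $-\epsilon|Z_i|/6$ to $\sum_t\rho_te_t^*$. Khintchine's inequality, with its optimal constant $1/\sqrt2$ [19], gives $\mathbb E|Z_i|\ge\frac12\sqrt{T/m}$. This proves the two claims about $w^*$.

For the MA, let $\mathcal H_t$ record its random seed, the signs $\sigma_1,\dots,\sigma_{t-1}$, and the signs of all cells that contain one of $x_1,\dots,x_{t-1}$. This information determines $x_1,\dots,x_t$. By induction on $t$, the unrecorded signs are independent and uniform given $\mathcal H_t$. We separate the rounds into three types, each determined by $\mathcal H_t$.

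1. The point $x_t$ lies in a cell other than $C_t$. Then $\rho_te_t\ge6\epsilon$ by (6).
2. The round is not of type 1, and an earlier query lies in $C_t$. Then $\rho_te_t\ge-6\epsilon$ by (6).
3. Neither of these holds. Then $\sigma_t$ is unrecorded, so $\mathbb E[e_t\mid\mathcal H_t]\ge0$ by (5).

Assign to each round $t$ of type 2 an earlier round whose query lies in $C_t$. That round has type 1, and the assignment is injective because the cells are disjoint. The rounds of types 1 and 2 therefore have a nonnegative total, which proves the first claim. □

All iterates lie in a ball of radius $K$ about the origin, where $K$ depends only on $d$. On that ball $\phi_\sigma\ge0$, and its values and subgradients are bounded in terms of $d$. For some $K'$ depending only on $d$, the function

$$\bar\phi_\sigma(x)=\phi_\sigma(Kx)/K'$$

and the iterates $X_t/K$ thus form an instance on $P$ with $0\le\bar\phi_\sigma\le1$. Taking $\rho_t=1$ in Lemma 5 and averaging over $\sigma$ gives

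$$R_d(T,k)\gtrsim\min\big\{a,\ (a/T)^{2/(d+1)}\big\}\sqrt{mT} \tag{7}$$

whenever $a\le T^{-1/d}$ and an $a$-tree of depth $m\le T$ exists.

**Theorem 2** *Let $d\ge3$.*

- *(a) If $k\le T^{2/d}$, then $R_d(T,k)\gtrsim U_1\sqrt{\log(eT^{2/d}/k)}$.*
- *(b) If $k\ge T^{2/d}$, then $R_d(T,k)\gtrsim\min\{U_2,U_3,\sqrt T\}$.*
- *(c) If $k\ge T^2$, then $R_d(T,k)\gtrsim\min\{\sqrt{T\log k},\ U_3(\log k)^{1/(d+1)},\ T^{1-2/d}\}$.*

PROOF. Let $\kappa=\min(k,T)$, and let $n$ be the power of two in $(\kappa/4,\kappa/2]$.

(a) Take $a=T^{-1/d}/2$, so that $\epsilon\asymp T^{-2/d}$. Lemma 4(i) gives depth

$$m=n\big(1+\lfloor\log_3(T^{1/d}/\sqrt n)\rfloor\big)\asymp k\log(eT^{2/d}/k).$$

Since $m\le\sqrt n\,T^{1/d}\le T$, we can apply (7).

(b) Take $a=1/(2\sqrt\kappa)\le T^{-1/d}$. Lemma 4(i), with the tree truncated if necessary, gives depth $m=n$. Then (7) yields

$$R_d(T,k)\gtrsim\min\Big\{\sqrt T,\ \kappa^{\frac{d-1}{2d+2}}T^{\frac{d-3}{2d+2}}\Big\}.$$

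The last term equals $\min\{U_2,U_3\}$.

(c) Take $a=c_0\min\{\sqrt{(\log k)/T},\,T^{-1/d}\}$. Lemma 4(ii) gives depth $m=T$. The right side of (7) is increasing in $a$. At $a=\sqrt{(\log k)/T}$ it is the minimum of the first two terms in the statement, and at $a=T^{-1/d}$ it is the third. □

## 4. MINIMAX RATES

Define

$$\Psi_d=\begin{cases}1,&d\le2,\\ \min(k,T)^{1/4},&d=3,\\ \min\{U_1,U_2,U_3,\sqrt T\},&d\ge4.\end{cases}$$

**Corollary 1** *For all $d\ge1$ and $k,T\ge2$,*

$$\Psi_d\lesssim R_d(T,k)\lesssim\Psi_d\log(kT).$$

*For $d\ge5$, the logarithm can be replaced by its square root. Moreover,*

$$R_d(T,k)\asymp T^{\frac12-\frac2d}\sqrt{k\log T}\qquad\text{if } d\ge5,\ k\le T^{1/d},$$

$$R_d(T,k)\asymp\min\Big\{\sqrt{T\log k},\ T^{\frac{d-2}{d+1}}(\log k)^{\frac1{d+1}},\ T^{1-\frac2d}\Big\}\qquad\text{if } d\ge3,\ k\ge T^2.$$

PROOF. The upper bounds follow from Theorem 1, where $\min\{U_2,U_3\}=\Psi_3$ when $d=3$. For $d\ge4$, the bound $R_d\gtrsim\Psi_d$ follows from Theorem 2(a,b). For $d=3$, apply Theorem 2(b) with horizon $\min(k,T)$ and use monotonicity in $T$. For $d\le2$, let $\phi$ be the first coordinate times a random sign. Offer the two opposite unit vectors on that axis in round 1, and identical iterates afterwards. The expected regret is 1. The two matching statements use Theorem 2(a) and 2(c). □

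**Gradient Updates:** We have $\Psi_d=\sqrt T$ exactly when $d\ge5$ and $k\ge T^{4/(d-1)}$. In that range the batch guarantee of OGU is optimal up to a logarithmic factor. It can be improved by a power of $T$ when $d\le4$, or when $k\le T^\beta$ for a fixed $\beta<4/(d-1)$.

Such an improvement requires looking at $X_t$ before choosing $w_t$, which OGU and ONU do not do. For an MA that ignores $X_t$, the objective $\phi(x)=x$ on $[-1,1]$ already encodes prediction with $k$ experts.

**Newton Updates:** Recall that $\phi$ is 1-exp-concave if $e^{-\phi}$ is concave. For such objectives ONU guarantees regret $O(k\log T)$ [8]. Theorem 1 applies to them as well. It gives $O(\sqrt k\log kT)$ for $d=4$, $O(k^{1/4}\log kT)$ for $d=3$, and $O(\log T)$ for $d\le2$. From dimension five onward, fixing the objective gains at most a constant factor for small pools.

**Theorem 3** *Let $d\ge5$ and $k\le T^{1/(2d)}$. Every MA has expected regret $\gtrsim k\log T$ on some instance with a 1-exp-concave objective.*

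PROOF. Use the parameters in the proof of Theorem 2(a). Then $\bar\epsilon=\epsilon/K'\asymp T^{-2/d}$ and

$$m\asymp k\log T\lesssim T^{1/d}\le T^{1-4/d}.$$

For a small enough $c\in(0,1/12]$ depending on $d$, the number $\lambda=c\sqrt{m/T}/\bar\epsilon$ is therefore at most $1/2$.

Let $G(z)=-\log(1-\lambda z)$. On $[0,1]$ we have $\lambda\le G'\le2\lambda$ and $0\le G''\le4\lambda^2$. The objective $G\circ\bar\phi_\sigma$ is convex, and the oracle obtained by the chain rule has subgradients of norm at most 1. This oracle carries the same information as the one for $\bar\phi_\sigma$. The objective is 1-exp-concave, because $1-\lambda\bar\phi_\sigma$ is concave.

By (5), $b_t/K'=\phi_\sigma(p_t)/K'\in[0,1]$. Apply Lemma 5 with $\rho_t=G'(b_t/K')/\lambda$. Bound the MA's loss from below by the tangent of $G$ at $b_t/K'$, and bound the loss of $w^*$ from above by Taylor's theorem at the same point. The expected regret is at least

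$$\frac{\lambda\bar\epsilon\sqrt{mT}}{12}-\frac{\lambda^2\bar\epsilon^2T}{2}=\Big(\frac c{12}-\frac{c^2}2\Big)m\ge\frac{cm}{24}.\qquad\square$$

## 5. CONCLUSIONS

We have determined, up to one logarithmic factor, the minimax regret of batch meta optimization for Lipschitz convex objectives in each fixed dimension, with one first-order query per round. For a fixed pool, the regret is at most logarithmic in $T$ up to dimension four. In higher dimensions it has order $T^{1/2-2/d}\sqrt{\log T}$. Larger pools let the comparator exploit kinks of the objective, and for $d\ge5$ they eventually restore the $\sqrt T$ rate of the online problem.

Our bounds leave a logarithmic gap outside the two matching ranges of Corollary 1, and we have not optimized the dependence of the constants on $d$. Algorithm 1 also uses function values, stores every cut, and integrates over the simplex. It remains open whether the same rates can be reached from subgradients alone, or at a cost per round close to that of OGU.
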